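\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Gaif}{\mathrm{Gaif}}
\newcommand{\cd}{\mathrm{cd}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Conn}{\mathrm{Conn}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\LS}{\mathrm{LogSpace}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\TC}{\mathrm{TC}^0}
\newcommand{\lead}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Homomorphism-Closed Ontological Queries Are Rewritable or Hard for
Graph Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An ontology $\Sigma$ and a Boolean conjunctive query $q$ define a query $Q$
on relational databases. If $\Sigma$ and $q$ are first-order and use neither
equality nor constants, then $Q$ is closed under homomorphisms. For some
ontology languages it is known that $Q$ either has a nonrecursive rewriting or
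is $\LS$-hard. We prove a theorem of this kind for \emph{every}
homomorphism-closed query over a finite schema. Either $Q$ is a union of
conjunctive queries (UCQ), or undirected connectivity reduces to $Q$, or the
problem ``distance at most $\theta$'' reduces to $Q$ for infinitely many
$\theta$. Each reduction is positive and quantifier-free, and multiplies the
number of elements by a constant. Consequently, unless Savitch's theorem can
be improved, every such query in $\LS$ is a UCQ or is $\LS$-complete. If in
addition uniform $\TC$ differs from $\LS$, then nonrecursive SQL with order,
arithmetic and aggregation rewrites no more of these queries than
nonrecursive Datalog does. The third alternative cannot be dropped: we give an
unbounded Datalog program that is not $\LS$-hard under $\AC$ reductions.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The subject of this paper is the limit of query rewriting: which ontological
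queries can be passed to a relational database system as a nonrecursive query?
Gottlob and Schwentick~\cite{GS} gave a sufficient condition. If every
positive answer has a chase witness of polynomial length, then there is a
nonrecursive Datalog rewriting of polynomial size. Their rewriting uses
resources that every database system offers, namely two constants, inequality
and an ordered numerical domain. Such resources can shorten a rewriting
exponentially~\cite{Price}.

A database system can also count, add and multiply. One may therefore hope to
rewrite some queries whose witnesses are not bounded at all. For plain
first-order rewritings this is excluded by Rossman's homomorphism preservation
theorem~\cite{R08}. But order and counting together give the circuit class
$\TC$, which has not even been separated from NP. The usual evidence against
an SQL rewriting is thus a \emph{hardness proof}, typically a reduction from
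graph reachability. Such proofs have been found one ontology language at a
time, and they depend on tree-shaped witnesses or on a finite template.

We show that the absence of bounded witnesses suffices, by itself, for a
hardness proof.

\subsection{Main Results}

We identify a Boolean query $Q$ with the class of databases on which it is
true. For an ontology $\Sigma$ and a Boolean conjunctive query $q$, this is
the class of all $D$ with $(D,\Sigma)\models q$. The only property of $Q$ that
we use is closure under homomorphisms. It holds for constant-free
tuple-generating dependencies (tgds), also with disjunction and negative
constraints, and for description logics such as $\mathcal{EL}$ and
$\mathcal{SHI}$.

\begin{definition}
\textbf{Bounded witness property (BWP).} A query $Q$ has the BWP if there is a
number $m$ such that every $D\in Q$ has a subset $D'\in Q$ with at most $m$
facts.
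\end{definition}

For tgds, this is the polynomial witness property of~\cite{GS} with an
arbitrary bound in place of the polynomial. A homomorphism-closed query has
the BWP iff it is a union of conjunctive queries (UCQ), and iff it has a
nonrecursive Datalog rewriting.

Given an undirected graph with terminals $s$ and $t$, the problem $\Conn$ asks
whether they are connected, and $\Dist_\theta$ asks whether their distance is
at most $\theta$. We use very simple reductions, called \emph{frames}. A frame
takes a fixed number of copies of each vertex, and each fact that it produces
depends on a conjunction of boundedly many edges. Section~\ref{sec:main}
proves a quantitative form of the following theorem.

\smallskip\noindent
\textbf{Theorem 1.} \emph{Let $Q$ be a homomorphism-closed Boolean query over
a finite schema. Then at least one of the following holds:}
\begin{enumerate}
\item[(a)] \emph{$Q$ has the BWP, that is, $Q$ is a UCQ;}
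\item[(b)] \emph{some frame reduces $\Conn$ to $Q$;}
\item[(c)] \emph{for infinitely many $\theta$, some frame reduces
$\Dist_\theta$ to $Q$.}
\end{enumerate}
\emph{Alternative (a) excludes the other two.}

\smallskip
Each single problem $\Dist_\theta$ is easy. The force of (c) is that one
algorithm for $Q$ solves all of them on inputs with $O(n)$ elements, so that
neither its depth nor its exponent depends on $\theta$.

\subsection{Other Results}

For homomorphism-closed queries, the theorem has three consequences. A query
in nonuniform $\AC$ is a UCQ. A query in $\LS$ is a UCQ or is $\LS$-complete,
unless $\NL$ can be decided in space $o(\log^2 n)$. If there is no such
improvement of Savitch's theorem and uniform $\TC\neq\LS$, then every query
with a nonrecursive SQL rewriting is a UCQ, even if the rewriting combines
order, arithmetic and aggregation.

We also show that the simpler dichotomy ``UCQ or $\LS$-hard'', which holds for
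finite-domain constraint satisfaction, is false already for Datalog. Our
results concern the existence of rewritings and give no polynomial bound on
their size.

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves the
main theorem, and Section~\ref{sec:further} proves the other results.
Section~\ref{sec:related} discusses earlier work and the ideas we take from
it.

\section{Preliminaries and Assumptions}\label{sec:prelim}

We fix a finite relational \emph{data schema} of maximum arity $a$. A
\emph{database} $D$ is a finite set of facts over this schema, and $\dom(D)$
is the set of elements occurring in them. A \emph{homomorphism} $D\to D'$ is a
map $\dom(D)\to\dom(D')$ that sends facts to facts. A query $Q$ is
\emph{homomorphism-closed} if $D\in Q$ and $D\to D'$ imply $D'\in Q$.

An \emph{ontology} $\Sigma$ is a relational first-order theory without
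equality and constants. It may use predicates outside the data schema. For a
constant-free Boolean conjunctive query $q$, we write $(D,\Sigma)\models q$ if
$q$ holds in every model of $\Sigma$ that contains $D$. The resulting query is
homomorphism-closed. Indeed, let $h\colon D\to D'$, and let $M\supseteq D'$
satisfy $\Sigma$ and $\neg q$. After renaming, $\dom(D)$ is disjoint from $M$.
Add each $d\in\dom(D)$ to $M$ as a twin of $h(d)$. The result contains $D$ and
satisfies the same equality-free sentences as $M$. Key constraints under the
unique name assumption can destroy this closure, and are not covered.

The \emph{Gaifman graph} $\Gaif(D)$ has vertex set $\dom(D)$ and joins two
distinct elements if they occur in a common fact. The \emph{tree-depth} of $D$
is the least height of a rooted forest on $\dom(D)$ in which every edge of
$\Gaif(D)$ joins a node to one of its ancestors~\cite{NO}. Height is counted
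in nodes. By nesting quantifiers along the forest, the canonical conjunctive
query of a database of tree-depth at most $k$ can be written with quantifier
rank at most $k$. Up to logical equivalence, there are finitely many sentences
of that rank.

Subgraphs need not be induced. The image $\pi(C)$ of a subgraph $C$ under a
graph homomorphism $\pi$ consists of the images of the vertices and edges of
$C$. Distances in a subgraph are measured inside that subgraph.

Complexity always means data complexity. A database with
$\dom(D)\subseteq\{1,\dots,n\}$ is encoded with one bit for each possible
fact.

\section{Main Result}\label{sec:main}

We first define the reductions. An \emph{input graph} $G$ is a finite
undirected graph with terminals $s$ and $t$, which may coincide. Their
distance is $\dist(G)\in\mathbb N\cup\{\infty\}$. We write $u\approx u'$ if
the vertices $u$ and $u'$ are equal or adjacent.

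\begin{definition}
A \emph{frame} $\Phi=(B,F,S,T)$ consists of a database $B$, a set $F$ of edges
of $\Gaif(B)$, and disjoint sets $S,T\subseteq\dom(B)$. For an input graph
$G$, the database $\Phi[G]$ consists of all facts
$R((b_1,u_1),\dots,(b_r,u_r))$ such that $R(b_1,\dots,b_r)\in B$, the $u_i$
are vertices of $G$, and for all $i,j$:
\begin{enumerate}
\item[(F1)] $u_i=s$ if $b_i\in S$, and $u_i=t$ if $b_i\in T$;
\item[(F2)] $u_i=u_j$ if $b_i=b_j$;
\item[(F3)] $u_i\approx u_j$ if $\{b_i,b_j\}\in F$.
\end{enumerate}
The frame \emph{reduces} a graph problem to $Q$ if the yes-instances are
exactly the input graphs $G$ with $\Phi[G]\in Q$.
\end{definition}

If $G$ has $n$ vertices, then $\Phi[G]$ has at most $|\dom(B)|\cdot n$
elements. Once the terminals are fixed, each bit of $\Phi[G]$ is a constant or
a conjunction of at most $a^2$ edge bits of $G$.

\begin{example}\label{ex:cyc}
Let $Q_{\mathrm{cyc}}$ say that the relation $E$ has a directed cycle. Let $B$
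be the directed cycle $b_0,b_1,\dots,b_k,b_0$ with $k\ge2$. Put all edges
except $\{b_k,b_0\}$ into $F$, and let $S=\{b_0\}$ and $T=\{b_k\}$. A cycle in
$\Phi[G]$ must lead from $(b_0,s)$ to $(b_k,t)$ in $k$ steps, so $\Phi$
reduces $\Dist_k$ to $Q_{\mathrm{cyc}}$.
\end{example}

\begin{example}\label{ex:conn}
Let $Q_{\mathrm{conn}}$ be given by $q=\exists X\,(U_0(X)\wedge U_1(X))$ and
the tgds
\[
U_0(X),E(X,Y)\to U_0(Y),\qquad U_0(Y),E(X,Y)\to U_0(X).
\]
Take $B=\{U_0(b_0),E(b_0,b_1),E(b_1,b_2),E(b_2,b_3),U_1(b_3)\}$, with all
three edges in $F$, $S=\{b_0\}$ and $T=\{b_3\}$. By moving back and forth
between copies of $b_1$ and $b_2$, one can follow any path of $G$. This frame
reduces $\Conn$ to $Q_{\mathrm{conn}}$.
\end{example}

\begin{theorem}\label{thm:main}
Let $Q$ be a homomorphism-closed Boolean query over a finite schema.
\begin{enumerate}
\item[(1)] For every $k\ge1$, at least one of the following holds:
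\begin{enumerate}
\item[(a)] for every $D\in Q$ there is a $W\in Q$ of tree-depth at most $k$
with $W\to D$, and $Q$ is a UCQ;
\item[(b)] some frame reduces $\Conn$ to $Q$;
\item[(c)] some frame reduces $\Dist_\theta$ to $Q$, for some $\theta\ge k$.
\end{enumerate}
\item[(2)] If $Q$ is a UCQ with at most $m\ge1$ variables in each disjunct,
then no frame reduces $\Conn$, or $\Dist_\theta$ with $\theta\ge m$, to $Q$.
\end{enumerate}
\end{theorem}

The version in the introduction follows by letting $k$ grow.

\lead{Proof.} We begin with the idea. Applying a frame to the graph that
consists of two isolated terminals splits $B$ into two sheets. Suppose that
$B\in Q$ and that $S$ is far from $T$. If the split database is not in $Q$,
then the frame is a reduction, and we are done. Otherwise we may perform all
such splits without leaving $Q$, and we must reach small tree-depth after
finitely many of them.

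Termination is the difficulty. Splitting can enlarge a database and create new
long paths. Nor can we start from a member of $Q$ that is minimal in the
homomorphism order, since there may be none. For instance, every member of
$Q_{\mathrm{cyc}}$ receives a homomorphism from a long cycle into which it
does not map. We therefore split in rounds, and compare two bounds on the
obstructions to small depth. One bound says that they grow in every round. The
other says that an obstruction in one round yields an obstruction of bounded
size in the round before.

\lead{Frames measure distance.} For $d\in\mathbb N$, let $P_d$ be the path
$0,1,\dots,d$ with $s=0$ and $t=d$. Let $P_\infty$ consist of two isolated
vertices $s$ and $t$. The \emph{span} of $\Phi=(B,F,S,T)$ is the least length
of a path from $S$ to $T$ with all edges in $F$. It is $\infty$ if there is no
such path. Put
\[
\Theta(\Phi)=\{d\in\mathbb N\cup\{\infty\} : \Phi[P_d]\in Q\}.
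\]

\begin{lemma}\label{lem:dist}
The set $\Theta(\Phi)$ is downward closed, and $\Phi[G]\in Q$ iff
$\dist(G)\in\Theta(\Phi)$. If $B\in Q$ and $\Phi$ has span at least $k$, then
$k\in\Theta(\Phi)$.
\end{lemma}

\begin{proof}
A map $f\colon G\to G'$ that preserves $\approx$, $s$ and $t$ induces the
homomorphism $(b,u)\mapsto(b,f(u))$ from $\Phi[G]$ to $\Phi[G']$. There is
such a map $P_{d'}\to P_d$ whenever $d\le d'$, so $\Theta(\Phi)$ is downward
closed.

For $d=\dist(G)$, there are such maps in both directions between $G$ and
$P_d$. If $d$ is finite, map $P_d$ onto a shortest path, and map a vertex $u$
of $G$ to the minimum of $d$ and its distance from $s$. If $d=\infty$, map
$P_\infty$ to the terminals of $G$. In the other direction, map the component
of $s$ to $s$ and all other vertices to $t$. This proves the equivalence.

Finally, let $\ell(b)$ be the minimum of $k$ and the $F$-distance from $S$ to
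$b$. Then $\ell$ is $0$ on $S$, is $k$ on $T$, and changes by at most one
along an edge of $F$. Hence $b\mapsto(b,\ell(b))$ is a homomorphism
$B\to\Phi[P_k]$. \qed
\end{proof}

Fix $k\ge1$. Suppose that some frame $\Phi$ of span at least $k$ has $B\in Q$
and $\Phi[P_\infty]\notin Q$. By Lemma~\ref{lem:dist}, $\Theta(\Phi)$ is
either $\mathbb N$ or $\{0,\dots,\theta\}$ with $\theta\ge k$. These are
alternatives (b) and (c). For the rest of the proof of part~(1) we may
therefore assume:
\begin{quote}
$(*)$\quad If $B\in Q$ and $\Phi=(B,F,S,T)$ has span at least $k$, then
$\Phi[P_\infty]\in Q$.
\end{quote}

\lead{One round of splitting.} Call a homomorphism \emph{strict} if distinct
elements of a fact have distinct images. A strict homomorphism is also a
homomorphism of Gaifman graphs, and strictness is preserved by composition. By
(F2), the projection $\Phi[G]\to B$ is strict.

\begin{lemma}\label{lem:round}
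Assume $(*)$. For every $B\in Q$ there are $B^+\in Q$ and a strict
homomorphism $\pi\colon B^+\to B$ such that, for every connected subgraph $C$
of $\Gaif(B^+)$, the graph $\pi(C)$ has diameter less than $k$.
\end{lemma}

\begin{proof}
List all triples $(H_i,x_i,y_i)$, $1\le i\le p$, in which $H_i$ is a connected
subgraph of $\Gaif(B)$ and $x_i,y_i$ are vertices at distance at least $k$ in
$H_i$. We define databases $B_i\in Q$ and strict homomorphisms
$\pi_i\colon B_i\to B$, starting from $B_0=B$ and the identity.

Let $F_i$ be the set of edges of $\Gaif(B_{i-1})$ that $\pi_{i-1}$ maps to
edges of $H_i$, and put
\[
\Phi_i=\bigl(B_{i-1},\,F_i,\,\pi_{i-1}^{-1}(x_i),\,\pi_{i-1}^{-1}(y_i)\bigr).
\]
An $F_i$-path between the two preimages maps to a walk from $x_i$ to $y_i$ in
$H_i$. Thus $\Phi_i$ has span at least $k$, and $B_i=\Phi_i[P_\infty]$ is in
$Q$ by $(*)$. Let $\pi_i$ be the projection to $B_{i-1}$ followed by
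$\pi_{i-1}$. Finally, put $B^+=B_p$ and $\pi=\pi_p$.

Suppose that $C$ is connected and that $\pi(C)$ has diameter at least $k$.
Then $\pi(C)=H_i$ for some $i$. Let $C'$ be the image of $C$ in $\Gaif(B_i)$
under the projections. It is connected, and $\pi_i(C')=H_i$. For each edge
$\{(b,u),(b',u')\}$ of $C'$ we have $\{b,b'\}\in F_i$. So $u\approx u'$ by
(F3), which in $P_\infty$ means $u=u'$. Hence the second coordinate is
constant on $C'$. But $C'$ contains a vertex mapped to $x_i$ and a vertex
mapped to $y_i$. By (F1), their second coordinates are $s$ and $t$, a
contradiction. \qed
\end{proof}

\lead{Colour depth.} Fix $D\in Q$. A \emph{coloured graph} is a finite graph
whose vertices are coloured with elements of $\dom(D)$. For a colour $v$, we
write $C-v$ for the result of deleting all vertices of colour $v$ from $C$.
The \emph{colour depth} $\cd(C)$ is $0$ if $C$ is empty, and is the maximum
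over the components if $C$ is disconnected. For connected nonempty $C$,
\[
\cd(C)=1+\min\{\cd(C-v) : v\text{ occurs in }C\}.
\]
Thus a connected $C$ satisfies $\cd(C)\le1+\cd(C-v)$ for every colour $v$,
whether or not $v$ occurs in $C$.

\begin{lemma}\label{lem:cd}
\begin{enumerate}
\item[(i)] If there is a colour-preserving graph homomorphism $C\to C'$, then
$\cd(C)\le\cd(C')$. In particular, this holds if $C$ is a subgraph of $C'$.
\item[(ii)] If $\cd(C)>k$, then $C$ contains a path with $k$ edges.
\item[(iii)] Colour $\Gaif(B)$ by a homomorphism $B\to D$. If its colour depth
is at most $k$, then $B\to W\to D$ for some $W$ of tree-depth at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on the number of vertices of $C'$, the empty case being
trivial. A component $K$ of $C$ maps into a component $K'$ of $C'$. Let $v$
attain the minimum for $K'$. Then $K-v$ maps to $K'-v$, and so
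\[
\cd(K)\le1+\cd(K-v)\le1+\cd(K'-v)=\cd(K').
\]

(ii) We show that in a connected $C$ with $\cd(C)\ge j\ge1$, every vertex $x$
starts a path with $j$ vertices. This is clear for $j=1$. For $j>1$, delete
the single vertex $x$. The remainder contains $C-v$, where $v$ is the colour
of $x$. By (i), it has a component of colour depth at least $j-1$. This
component contains a neighbour of $x$, to which we apply induction.

(iii) In each component $K$ of $\Gaif(B)$, choose a colour $v$ attaining the
minimum. Merge all vertices of $K$ of colour $v$ into one node. Treat $K-v$
recursively, and make this node the parent of the roots so obtained. The
result is a forest of height at most $k$. An edge of $K$ either has an end of
colour $v$ or lies in a component of $K-v$. By induction, its ends are merged
into nodes on a common branch. So the quotient $W$ of $B$ has tree-depth at
most $k$. Only elements of equal colour were merged, and hence the colouring
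factors through $W$. \qed
\end{proof}

\lead{Finitely many rounds suffice.} Put $D_0=D$ and $D_{i+1}=D_i^+$.
Lemma~\ref{lem:round} gives members of $Q$ and strict homomorphisms
\[
D=D_0\longleftarrow D_1\longleftarrow D_2\longleftarrow\cdots,
\]
each of which we denote by $\pi$. Colour $\Gaif(D_i)$ by the composite map to
$D$. Then every $\pi$ preserves colours. The next two lemmas are the two
bounds announced above.

\begin{lemma}\label{lem:grow}
Every subgraph $O$ of $\Gaif(D_i)$ with $\cd(O)>k$ has more than $i$ vertices.
\end{lemma}

\begin{proof}
For $i=0$, the graph $O$ is nonempty. Let $i>0$. By Lemma~\ref{lem:cd}(i),
$\cd(\pi(O))>k$, so $\pi(O)$ has more than $i-1$ vertices by induction. By
Lemma~\ref{lem:cd}(ii), $O$ contains a path with $k$ edges. If $\pi$ were
injective on this path, its image would be a path of diameter $k$, contrary to
Lemma~\ref{lem:round}. Hence $O$ has more vertices than $\pi(O)$. \qed
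\end{proof}

Define $r_1=1$ and $r_{j+1}=|\dom(D)|\cdot(r_j+k)$. These numbers do not
depend on the round $i$.

\begin{lemma}\label{lem:small}
Let $C$ be a connected subgraph of $\Gaif(D_{i+1})$ with $\cd(C)\ge j\ge1$.
Then $\pi(C)$ has a connected subgraph $O$ with $\cd(O)\ge j$ and at most
$r_j$ vertices.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=1$, take one vertex. Now let $\cd(C)\ge j+1$.
For every colour $v\in\dom(D)$, the graph $C-v$ has a component $C_v$ with
$\cd(C_v)\ge j$. By induction, $\pi(C_v)$ has a connected subgraph $O_v$ with
$\cd(O_v)\ge j$ and at most $r_j$ vertices. The colour $v$ does not occur in
$O_v$.

Fix a vertex $z$ of $\pi(C)$. By Lemma~\ref{lem:round}, each $O_v$ is joined
to $z$ by a path in $\pi(C)$ with at most $k$ vertices. Let $O$ be the union
of all the $O_v$ and these paths. It is connected and has at most $r_{j+1}$
vertices. For each colour $v$, the graph $O-v$ contains $O_v$, so
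$\cd(O-v)\ge j$. Therefore $\cd(O)\ge j+1$. \qed
\end{proof}

Let $r=r_{k+1}$. Suppose that some component of $\Gaif(D_{r+1})$ has colour
depth greater than $k$. By Lemma~\ref{lem:small}, $\Gaif(D_r)$ then has a
subgraph with colour depth greater than $k$ and at most $r$ vertices. This
contradicts Lemma~\ref{lem:grow}. So Lemma~\ref{lem:cd}(iii) applies, and
gives
\[
D_{r+1}\to W\to D
\]
with $W$ of tree-depth at most $k$. Since $D_{r+1}\in Q$, we have $W\in Q$.

As $D\in Q$ was arbitrary, $Q$ is the union of the canonical conjunctive
queries of its members of tree-depth at most $k$. Up to equivalence this union
is finite. This proves (a), and with it part~(1).

\lead{The converse.} For part~(2), it suffices to show that $\Phi[P_m]\in Q$
implies $\Phi[P_\infty]\in Q$. Choose $M\subseteq\Phi[P_m]$ with $M\in Q$ and
at most $m$ elements. Link two elements of $M$ if they occur in a common fact
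of $M$ and their first coordinates form an edge of $F$. The second coordinates
of linked elements differ by at most one. So no component of the link graph
contains both second coordinates $0$ and $m$, since that would take $m+1$
elements.

Replace the second coordinate by $s$ in the components where $0$ occurs, and
by $t$ in all others. Conditions (F1)--(F3) remain true for each fact of $M$.
Hence $M\to\Phi[P_\infty]$, which completes the proof of
Theorem~\ref{thm:main}. \qed

\lead{Remark 1.} The bound $\theta\ge k$ in part~(1) is optimal. For the
canonical query of the complete graph on $k+1$ vertices, there are no
witnesses $W$ as in (a) when $D$ is that graph. By part~(2), no frame reduces
$\Conn$, or $\Dist_\theta$ with $\theta>k$, to this query.

\lead{Remark 2.} A homomorphism-closed query $Q$ with output can be made
Boolean. Add a fresh relation of the output arity, and let $Q'$ ask whether one
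of its tuples is an answer to $Q$. Then $Q'$ is homomorphism-closed and is
decided by polynomially many independent calls to $Q$. If $Q'$ has the BWP,
then every answer to $Q$ is witnessed by boundedly many facts. In that case $Q$
is a UCQ, possibly with repeated output variables.

\lead{Remark 3.} The proof does not assume that $Q$ is decidable. It applies,
for example, to the complement of the constraint satisfaction problem of any
finite or infinite structure with a finite relational signature.

\section{Further Results Derived From the Main Theorem}\label{sec:further}

Throughout this section, queries are Boolean and the data schema is finite.

\subsection{Numerical Databases}

We use two known lower bounds. First, $\Conn$ is not in nonuniform
$\AC$~\cite{FSS}. Second, depth-$d$ circuits of unbounded fan-in for
$\Dist_\theta$ on $n$ vertices need size $n^{\Omega(\theta^{1/d}/d)}$, for
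$\theta\le n^{1/5}$~\cite{COST}.

\begin{theorem}\label{thm:ac}
A homomorphism-closed query is in nonuniform $\AC$ iff it is a UCQ.
\end{theorem}

\begin{proof}
Every UCQ is in $\AC$. Conversely, let $Q$ have circuits of depth $d$ and size
$O(n^e)$. Composing them with a frame gives circuits of depth $d+1$ and size
$O(n^{\max(e,a)})$. Only the hidden constant depends on the frame. The first
lower bound now excludes alternative (b) of Theorem~\ref{thm:main}, and the
second excludes (c) for large $k$. \qed
\end{proof}

Theorem~\ref{thm:ac} covers nonrecursive programs with negation over the
numerical databases of~\cite{GS}. It does so even if the numerical domain
grows polynomially with the data and carries arbitrary built-in relations.

\subsection{The Gap Below Logarithmic Space}

Savitch's theorem~\cite{Savitch} states that $\NL$ can be decided in
deterministic space $O(\log^2 n)$.

\begin{theorem}\label{thm:gap}
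Let $Q$ be a homomorphism-closed query in $\LS$. Then $Q$ is a UCQ, or $Q$ is
$\LS$-complete under first-order reductions, or every problem in $\NL$ can be
decided in deterministic space $o(\log^2 n)$.
\end{theorem}

\begin{proof}
Suppose that $Q$ is not a UCQ. The problem $\Conn$ is $\LS$-hard under
first-order reductions. Indeed, a deterministic machine with a unique, halting
accepting configuration accepts iff that configuration is connected to the
initial one in the undirected configuration graph. A frame is a first-order
reduction. So if some frame reduces $\Conn$ to $Q$, then $Q$ is
$\LS$-complete.

Otherwise, frames reduce $\Dist_\theta$ to $Q$ for infinitely many $\theta$.
We use them to decide whether $y$ is reachable from $x$ in a directed graph
with $n$ vertices.

First enumerate all pairs $(\Phi,\theta)$ with a description of at most
$\log\log n$ bits, where $\theta\ge2$ is written in unary. Test whether
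$\Phi[P_\theta]\in Q$ and $\Phi[P_{\theta+1}]\notin Q$, and keep a successful
pair with the largest $\theta$. This takes space $O(\log n)$. By
Lemma~\ref{lem:dist}, the chosen $\Phi$ reduces $\Dist_\theta$ to $Q$. A pair
is found for all large $n$, and $\theta$ tends to infinity with $n$.

Let $h=\lceil\log_\theta n\rceil$, so that $n\le\theta^h\le n^2$. Let $G_0$ be
the undirected graph on the pairs $(u,i)$ with $0\le i\le\theta^h$. It joins
$(u,i)$ to $(v,i+1)$ if $u=v$ or there is an edge from $u$ to $v$. Then $y$ is
reachable from $x$ iff $(x,0)$ and $(y,\theta^h)$ have distance at most
$\theta^h$ in $G_0$. Let $G_{j+1}$ join the distinct vertices that have
distance at most $\theta$ in $G_j$. Our task is now to test one edge of $G_h$.

To test an edge of $G_{j+1}$, run the algorithm for $Q$ on $\Phi[G_j]$, with
the two vertices as terminals. Whenever it reads an input bit, recompute that
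bit by at most $a^2$ successive edge tests in $G_j$. The input length is
bounded by a fixed polynomial in $n$, whichever pair was chosen. Each level of
the recursion therefore takes space $O(\log n)$, with a constant independent
of $\Phi$. The total is $O(h\log n)=o(\log^2 n)$. Since directed reachability
is $\NL$-complete, the claim follows. \qed
\end{proof}

\subsection{SQL with Order, Arithmetic and Aggregation}

By an \emph{SQL rewriting} we mean a nonrecursive query built from relational
algebra, comparisons, the operations $+,-,\times$, grouping, and the aggregates
\texttt{COUNT}, \texttt{SUM}, \texttt{MIN} and \texttt{MAX}. On databases with
values in $\{1,\dots,n\}$, such a query handles only integers of polynomial
magnitude, and can be evaluated in uniform $\TC$ (see~\cite{BIS,HLNW}).

\begin{theorem}\label{thm:sql}
Assume that uniform $\TC\ne\LS$ and that some problem in $\NL$ cannot be
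decided in deterministic space $o(\log^2 n)$. Then the following are
equivalent for a homomorphism-closed query $Q$:
\begin{enumerate}
\item[(i)] $Q$ has the BWP;
\item[(ii)] $Q$ has a nonrecursive Datalog rewriting;
\item[(iii)] $Q$ has an SQL rewriting;
\item[(iv)] $Q$ is in uniform $\TC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each statement implies the next. Uniform $\TC$ is contained in $\LS$ and is
closed under first-order reductions. By the first assumption, a query
satisfying (iv) is thus in $\LS$ but not $\LS$-complete. By
Theorem~\ref{thm:gap} and the second assumption, it is a UCQ. \qed
\end{proof}

The first assumption is necessary. The query $Q_{\mathrm{conn}}$ of
Example~\ref{ex:conn} is not a UCQ, and it is in $\LS$ by Reingold's
theorem~\cite{Reingold}. If uniform $\TC=\LS$, it satisfies (iv) but not (i).
We do not know whether the second assumption can be removed.

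\subsection{An Unbounded Datalog Program That Is Not LogSpace-Hard}

Finally, we show that alternative (c) is needed even for tgds without
existential quantifiers. The idea is to let a path of length $j$ matter only
in databases with at least $2^j$ elements.

\begin{theorem}\label{thm:datalog}
There is a Datalog query $Q_*$, over a data schema with one binary and two
unary relations, that is not a UCQ and has unbounded fan-in circuits of
polynomial size and depth $O(\log\log n)$. It is not $\LS$-hard under $\AC$
reductions.
\end{theorem}

\begin{proof}
The data schema is $\{E,U_0,U_1\}$. An element starts a \emph{clash at $j$} if
it starts two directed $E$-walks with $j$ edges, one ending in $U_0$ and one
ending in $U_1$. An element $y$ \emph{spells} $w\in\{0,1\}^j$ if there is a
directed walk $y=y_0,\dots,y_j$ with $U_{w_i}(y_i)$ for all $i<j$. We read
words as numbers, least significant bit first. Let $D\in Q_*$ iff, for some
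$j\ge0$, there is a clash at $j$ and every word of length $j$ is spelled by
some element.

Suppose that $D$ has a clash, and let $m$ be the least position of one. Each
element spells at most one word of length $m$, because two such words would
give an earlier clash. Spelling is closed under prefixes. Hence $D\in Q_*$ iff
all words of length $m$ are spelled, and in that case $2^m\le|\dom(D)|$.

\lead{The program.} Consider the automaton on pairs of bits with the
transitions
\[
\mathit{zero}\xrightarrow{0,0}\mathit{zero},\qquad
\mathit{one}\xrightarrow{1,1}\mathit{one},\qquad
\mathit{inc}\xrightarrow{1,0}\mathit{inc},
\]
\[
\mathit{inc}\xrightarrow{0,1}\mathit{eq},\qquad
\mathit{eq}\xrightarrow{0,0}\mathit{eq},\qquad
\mathit{eq}\xrightarrow{1,1}\mathit{eq}.
\]
Let $\mathit{Dom}$ be the active domain, defined by the usual rules. For every
state $p$ and every transition $p\xrightarrow{b,c}p'$, respectively, take the
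rules
\begin{align*}
p(Y,Z,V,W)\leftarrow{}& U_0(V),U_1(W),\mathit{Dom}(Y),\mathit{Dom}(Z).\\
p(Y,Z,V,W)\leftarrow{}& U_b(Y),U_c(Z),E(Y,Y'),E(Z,Z'),\\
& E(V,V'),E(W,W'),p'(Y',Z',V',W').
\end{align*}
Then $p(y,z,x,x)$ is derivable iff, for some $j$, the element $x$ starts a
clash at $j$ and $y,z$ spell words of length $j$ that the automaton can read
from $p$. For $p=\mathit{inc}$, this means that the second word is the
successor of the first modulo $2^j$. We add
\begin{align*}
R(Y,X)&\leftarrow\mathit{zero}(Y,Y,X,X).\\
R(Z,X)&\leftarrow R(Y,X),\mathit{inc}(Y,Z,X,X).\\
\mathit{goal}&\leftarrow R(Y,X),\mathit{one}(Y,Y,X,X).
\end{align*}
If $D\in Q_*$, then $\mathit{goal}$ is derived by going through elements that
spell $0,1,\dots,2^m-1$. Conversely, suppose that $\mathit{goal}$ is derived.
Then $D$ has a clash, and all words used along the chain of $R$-facts have
length at least $m$. Each element of the chain therefore spells exactly one
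word of length $m$. These words begin with $0$, increase by one modulo $2^m$,
and end with $2^m-1$. So all words of length $m$ occur, and $D\in Q_*$.

\lead{Witnesses are unbounded.} For $j\ge1$, take one directed path for each
word of length $j$, labelled just so as to spell that word. Add a root with
two otherwise disjoint paths of $j$ edges, whose only labels are $U_0$ at one
end and $U_1$ at the other. The disjoint union is in $Q_*$, and its only clash
is at $j$. Every subset in $Q_*$ thus has at least $2^j$ elements.

\lead{The circuits.} On $n$ elements it suffices to try all $j\le\log_2 n$,
and for each $j$ at most $n$ words. Whether there is a clash at $j$, and
whether a given word is spelled, can each be read off a product of $j$ Boolean
matrices. A balanced tree computes this product in polynomial size and depth
$O(\log\log n)$.

If $Q_*$ were $\LS$-hard under $\AC$ reductions, parity would have circuits of
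polynomial size and depth $O(\log\log n)$. But polynomial-size circuits for
parity need depth $\Omega(\log n/\log\log n)$~\cite{Hastad}. \qed
\end{proof}

\section{Related Work on Rewritability}\label{sec:related}

The witness property and the use of numerical databases come from Gottlob and
Schwentick~\cite{GS}. Later work studied how the size of a rewriting depends
on the target language and on the presence of constants~\cite{Price,BKKPZ}.
That work deals with queries that are known to be rewritable.

Calvanese et al.~\cite{CDLLR} used hardness results to mark the limits of
rewritable description logics. For individual problems, Larose and
Tesson~\cite{LT} proved that a finite-domain constraint satisfaction problem
is first-order definable or $\LS$-hard, building on Larose, Loten and
Tardif~\cite{LLT}. Bienvenu et al.~\cite{BCLW} connect such problems to
ontological queries. Lutz and Sabellek~\cite{LSab} proved that every
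conjunctive query under an $\mathcal{EL}$ ontology is in $\AC$, is
$\NL$-complete or is PTime-complete. Within their scope these results give
stronger hardness than Theorem~\ref{thm:main}, and Theorem~\ref{thm:datalog}
shows that this strength is not available in general. Products with paths play
a central role in~\cite{LLT,LT}, and frames can be seen as a version of that
device which needs no template.

Ajtai and Gurevich~\cite{AG} proved that first-order definable Datalog queries
are UCQs. Rossman~\cite{R08} proved this for all homomorphism-closed queries,
and later showed that the quantifier rank need not increase~\cite{R25}. Our
argument does not recover that rank bound. Changing a witness at two distant
places is an idea from~\cite{AG} and from Atserias, Dawar and
Kolaitis~\cite{ADK}. The two sheets of $\Phi[P_\infty]$ also resemble the
Cai--F\"urer--Immerman construction used in~\cite{R25}.

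The closest earlier work is Rossman's circuit-based proof of the preservation
theorem~\cite{R17}. It reduces coloured subgraph isomorphism, and in particular
bounded-distance connectivity, to the query. The plan of deriving a
preservation theorem from such reductions is his. His reduction starts from a
model that is minimal in the homomorphism order, and it yields
Theorem~\ref{thm:ac} for queries generated by such models. As
$Q_{\mathrm{cyc}}$ shows, an arbitrary homomorphism-closed query need not have
any. The splitting rounds and their termination proof,
Lemmas~\ref{lem:round}--\ref{lem:small}, are what provide a reduction for every
query that is not a UCQ.

Hella et al.~\cite{HLNW} proved locality for aggregate queries on unordered
data, and explained why order leads to open questions about $\TC$. The
recursion in Theorem~\ref{thm:gap} is Savitch's~\cite{Savitch} with a larger
step. That fast algorithms for short distances would improve his theorem is a
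known observation; see Chen and M\"uller~\cite{CM}.

\end{document}
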